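# Relative Distances Are Asymptotically Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ items are drawn from an unknown density and can be examined only through judgements such as *C is the outlier among A, B and C*. We ask whether any statistical information is lost compared with measuring all distances. For $\beta$-Hölder densities bounded away from zero on an unknown convex support, in any fixed dimension $d\ge2$, asymptotically nothing is lost if $\beta>1/4$. The judgements can be turned into a point set whose distances have the same law as the true ones, up to scale and a vanishing total variation error. For $\beta<1/4$ this is impossible. If workers may compare two pairs, the threshold is $1/6$. The number of judgements needed is $n^{\max\{2,\,1+1/(2\beta)\}}$, up to logarithms, when tasks are fixed in advance. With adaptive tasks $O(n\log n)$ suffice.

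## Introduction

People find it easier to compare distances than to measure them. Ukkonen, Derakhshan, and Heikinheimo (2015) showed that such comparisons are enough to estimate a density up to a constant factor. They also raised a broader question: how expressive are relative distances, and does one ever need absolute ones?

Consider a museum that uses a crowd to study a collection of pottery. It may want to find rare pieces, test for a second style, or attach a confidence interval to a density ratio. Good methods exist for each problem when distances are known. Designing a comparison-based substitute for each is laborious, and leaves open whether accuracy has been lost. We would like one conversion that serves all of them.

The closest earlier work concerns ordinal embedding. Comparisons determine a large point set approximately, up to a similarity (Kleindessner and von Luxburg 2014; Arias-Castro 2017; for spheres, Coda and Arias-Castro 2026). Arias-Castro obtains the error $O((\log n/n)^{1/d})$ from comparisons of pairs. Ellenberg and Jain (2019) find the worst-case exponent on the line, and report experiments suggesting the error $n^{-2}$ for random points. Density has also been recovered from unweighted neighbour graphs (von Luxburg and Alamgir 2013; Hashimoto, Sun, and Jaakkola 2015). Discussing a related task, Kleindessner and von Luxburg (2017) express the hope that uniqueness makes problems that are solvable from distances also solvable from comparisons.

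An error bound for an embedding does not settle our question, because many small errors can add up in a statistic. The appropriate notion is *asymptotic sufficiency* (Le Cam 1964). It underlies the equivalence of density estimation and Gaussian white noise (Nussbaum 1996), which also has a smoothness threshold (Brown and Zhang 1998). We know of no such result for distance comparisons within a sample.

### Our contributions

1. We give a simulator that converts relative judgements into a sample with asymptotically the correct law. Every procedure that does not depend on the unit of distance can then be run with asymptotically unchanged performance.
2. We determine, up to logarithms, how many non-adaptive tasks this requires. This gives the smoothness thresholds $1/4$ and $1/6$. The exponents do not depend on the dimension.
3. We show that $O(n\log n)$ adaptive tasks achieve the same guarantee.

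### High-level overview of the proposed method

The answers confine the configuration of all items to a small cell. Our simulator outputs a uniformly random point of a convex subset of that cell. Resampling within cells is a familiar device for binned data (e.g. Carter 2002). There the items are independent given their bins, and bins of width $\eta$ cause an error of order $\sqrt n\,\eta^\beta$.

Here the walls of the cell depend on the unknown items. Many items might therefore move together and change the log-likelihood by as much as $n\eta^\beta$. The main work is to exclude this.

We single out some items as landmarks and compare every other item only with landmarks. A constant fraction of these other items end up confined to small simplices. The volume of such a simplex is the $d$-th power of an affine function of the landmark displacements. Integrating out these items therefore makes the law of the landmarks *strongly log-concave*, and Gaussian isoperimetry restores the factor $\sqrt n$.

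## Comparing relative and absolute distances

### Densities and tasks

Fix $R\ge2$ and $\beta\in(0,1]$. Let $\mathcal P_\beta$ consist of the densities $p$ on $\mathbb R^d$, $2\le d\le R$, whose support is a convex body $K$ with

$$B(0,1)\subseteq K\subseteq B(0,R),\qquad |\log p(x)-\log p(y)|\le R|x-y|^\beta\quad(x,y\in K).$$

None of $d$, $K$ and $p$ is known. The items have hidden positions $X=(x_1,\dots,x_n)$, drawn iid. from $p$. We consider two human intelligence tasks (HITs), each involving up to $r+1$ items.

- An *outlier HIT* ($r=2$) shows three items and reveals which two are closest.
- A *pair HIT* ($r=3$) shows two pairs, possibly overlapping, and reveals which is shorter.

Three questions of the form "is $A$ closer to $B$ or to $C$?" determine an outlier HIT, and our results for $r=2$ hold for these questions too. Answers are assumed correct.

### Basics of asymptotic sufficiency

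As Ukkonen et al. observe, comparisons cannot reveal the unit of length. We therefore take the absolute data to be $[X]$, the distance matrix up to a common factor. Equivalently, $[X]$ is $X$ up to a similarity.

A collection of answers is *asymptotically sufficient* if some randomised map, not depending on $p$, turns it into a configuration $X'$ with

$$\sup_{p\in\mathcal P_\beta}\mathrm{TV}\big(\mathrm{law}[X'],\mathrm{law}[X]\big)\to0 .$$

Any procedure applied to $[X']$ then has the same risk as on $[X]$, up to $o(1)$, for every loss in $[0,1]$ that depends on $p$ and the decision. In particular, limit laws, powers of tests and coverage probabilities carry over.

Throughout, $c$ and $C$ are positive constants depending only on $R$ and $\beta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-j})$ for every $j$. All estimates are uniform in $p$.

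## RDS: A relative distance simulator

### Preliminary definitions

Let

$$\gamma=\max\Big\{2,\;1+\frac1{2\beta}\Big\},$$

and assume in this section that $\gamma<r+1$. Put $a=1/100$ and

$$M=n^\gamma(\log n)^{7/\beta},\qquad m=\lceil M^{1/(r+1)}\rceil,\qquad \eta=\frac nM,$$

$$q=\frac1{m^r\eta},\qquad \zeta=\eta\sqrt{m/n},\qquad \rho=\eta\log^3n .$$

Then $1/q\sim n/m\ge n^c$. The *landmarks* $W$ are the first $m$ items.

A landmark configuration is *regular* if it lies within Hausdorff distance $1/\log m$ of some support allowed in $\mathcal P_\beta$. The true configuration is regular w.o.p. Its *trivial displacements* form the space

$$\mathcal T(x_W)=\{(Sx_i+b)_{i\in W}:\ b\in\mathbb R^d,\ S+S^{\top}\text{ is a multiple of }I\}.$$

### The simulator

Let $C_0$ and then $C_1$ be large constants.

1. Issue every HIT on $W$. For each $z\notin W$ and each $r$-subset of $W$, independently with probability $q$, issue one *sampled* HIT on $z$ and that subset. For $r=2$, call the two landmarks $w,v$. For $r=3$, order the subset at random as $(u,w,v)$ and compare $(z,u)$ with $(w,v)$.
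2. Choose a regular $\hat x_W$, as a function of the answers on $W$, that agrees with those answers. Discard the sampled HITs with $|\hat x_v-\hat x_w|<a/(4R)$. Every kept answer, including those on $W$, consists of one or two inequalities $k(X)>0$, where $k$ is a difference of two squared distances.
3. For each $z\notin W$, choose $\hat x_z\in B(0,2R)$ so that $k(\hat x)\ge-C_1\zeta$ for all kept inequalities involving $z$.
4. Let $P$ be the convex set of displacements $e=(e_1,\dots,e_n)$ that satisfy
$$e_W\perp\mathcal T(\hat x_W),\qquad |e_i|\le C_0\zeta\ \ (i\in W),\qquad |e_z|\le\rho\ \ (z\notin W),\tag{1}$$
$$k(\hat x)+\langle\nabla k(\hat x),e\rangle-5\rho^2\ge0\quad\text{for every kept inequality}.\tag{2}$$
Draw $e$ uniformly from $P$ and output $X'=\hat x+e$.

If a step is impossible, the output is arbitrary. We write $T$ for the list of tasks together with the kept answers. Both $\hat x$ and $P$ are functions of $T$.

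### Properties of the simulator

We first need the landmarks to be located accurately.

**Proposition 1.** *Fix $\delta\in(0,1)$ and let $m^{\delta-r}\le t\le m^{-\delta}$. W.o.p., every regular configuration that agrees with all answers on $W$ has dimension $d$ and, after a similarity, places every landmark within $Ct$ of its true position.*

*Proof.* See Appendix. □

Here $C$ may depend on $\delta$. The proposition holds for any number of landmarks $m\ge n^{c}$. Next, the truth is very likely to be one of the configurations from which we draw.

**Proposition 2.** *With probability $1-o(1)$ we have $X=g(\hat x+e^*)$ for a unique similarity $g$ and $e^*\in P$. Given this event, $T$ and $g$, the density of $e^*$ on $P$ is proportional to $(1+o(1))\prod_i p(g(\hat x_i+e_i))$.*

*Proof.* See Appendix. □

A density $e^{-V}$ on a convex set is *strongly log-concave at scale $\sigma$* if $V(y)-|y|^2/(2\sigma^2)$ is convex. The next result is what prevents the items from moving together.

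**Proposition 3.** *W.o.p., if $P$ has positive volume, the marginal of $e_W$ under the uniform law on $P$ is strongly log-concave at scale $\sigma=C\eta\sqrt{m/n}$.*

*Proof.* See Appendix. □

Together these give our main result.

**Theorem 1.** *Let $\gamma<r+1$. RDS issues $O(n^\gamma(\log n)^{7/\beta})$ HITs in expectation, all chosen in advance, and their answers are asymptotically sufficient. More precisely, there is a random similarity $g$ such that, uniformly over $\mathcal P_\beta$,*

$$\mathrm{TV}\big(\mathrm{law}(gX'),\,p^{\otimes n}\big)\to0\qquad\text{and}\qquad\Pr\big[\max_i|gx_i'-x_i|\le C\rho\big]\to1 .$$

*Proof.* See Appendix. □

Since $\rho^\beta=o(n^{-1/2})$, the density at each simulated item matches that at the real item to relative error $o(n^{-1/2})$. Conclusions about which items are rare therefore transfer as well.

The estimators of Ukkonen et al. spend $n$ HITs per evaluation, hence $n^2$ to score a data set. For $\beta\ge1/2$, Theorem 1 uses the same budget up to logarithms. It needs only outlier HITs, with no dependencies between tasks.

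## When absolute distances are needed

The exponent $\gamma$ cannot be improved, even for a test between two known densities.

**Theorem 2.** *Fix $\beta$ and $d$. There are $p_0,p_1\in\mathcal P_\beta$ on $\mathbb R^d$, depending on $n$, with the following properties.*

1. *The total variation distance between the two laws of $[X]$ tends to $1$.*
2. *For any list of HITs of either type, chosen independently of $X$ and of expected length at most $n^\gamma(\log n)^{-7/\beta}$, the total variation distance between the two laws of the answers tends to $0$.*

*Proof.* See Appendix. □

By the triangle inequality, any simulator using such a list has error at least $1/2-o(1)$ at $p_0$ or $p_1$. There are only $O(n^{r+1})$ distinct HITs, so the two theorems combine as follows.

**Corollary 1.** *The answers to all outlier HITs are asymptotically sufficient if $\beta>1/4$, and are not if $\beta<1/4$. The answers to all pair HITs are asymptotically sufficient if $\beta>1/6$, and are not if $\beta<1/6$.*

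## Using fewer tasks through adaptivity

Most answers used by RDS can be inferred from earlier ones. Following an idea of Jamieson and Nowak (2011), we can ask only those that are still in doubt.

**Theorem 3.** *Let $\gamma<r+1$. An adaptive procedure with $O(n\log n)$ expected HITs achieves the conclusions of Theorem 1.*

*Proof.* See Appendix. □

## Conclusions

Above a low smoothness threshold that does not depend on the dimension, absolute distances asymptotically add nothing to relative ones except the unit of length. Below the threshold they can decide a testing problem on which all comparisons together do asymptotically no better than guessing.

Several questions remain. We have not settled the critical values $\beta=1/4$ and $\beta=1/6$, the logarithmic factors, or the optimality of Theorem 3. Our bounds count HITs, and we make no claim about the running time of Step 2. Independent worker errors can be removed by repeating each task $O(\log n)$ times, but persistent errors would need a new argument. So would data on a manifold.

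## Appendix

### Tools and notation

Besides textbook facts we use the following results.

- *Matrix Bernstein* (Tropp 2012). Let $Y_j$ be independent $N\times N$ matrices of norm at most $L$, and let $\sum\mathbb EY_jY_j^\top$ and $\sum\mathbb EY_j^\top Y_j$ have norm at most $v$. Then $\Pr[\|\sum(Y_j-\mathbb EY_j)\|>s]\le2N\exp(-cs^2/(v+Ls))$.
- *Matrix Chernoff* (Tropp 2012). If these $Y_j$ are positive semidefinite and $\sum\mathbb EY_j\succeq sI$, then $\sum Y_j\succeq sI/2$ except with probability $Ne^{-cs/L}$.
- *Isoperimetry* (Bakry and Ledoux 1996). If $\nu$ is strongly log-concave at scale $\sigma$ and $F$ is Lipschitz, then $\mathbb E_\nu|F-\mathbb E_\nu F|\le C\sigma\,\mathbb E_\nu|\nabla F|$, with $C$ absolute.
- *Isotonic maps* (Arias-Castro 2017, Theorem 1). Let $\Phi$ be an injective map from a bounded, connected, open subset of $\mathbb R^d$ into $\mathbb R^d$. If locally $|z-u|<|v-u|$ implies $|\Phi z-\Phi u|\le|\Phi v-\Phi u|$, then $\Phi$ is a similarity.

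Propositions 1–3 use only that $p$ lies between two positive constants on $K$.

Since $d\ge2$, a shell $\{y\in K:\big||y-b|^2-s\big|\le t\}$ with $b\in K$ has volume at most $Ct$. In a comparison $k$ of two distinct pairs, at least two items belong to only one pair. Hence, for any item $i$,

$$\Pr\big[\,|k(X)|\le t\mid x_i\,\big]\le Ct.\tag{3}$$

A *tuple* is a list $f=(z,u,w,v)$ of items, distinct except that $w=u$ when $r=2$. Thus it has $r+1$ roles. We call $z,v$ its *ends* and $u,w$ its *middle* items. Put

$$c_f=|x_z-x_u|^2-|x_v-x_w|^2,\qquad s_f=\operatorname{sign}c_f,$$

$$\ell_f(e)=\sum_{i\in f}\langle\nabla_ic_f,e_i\rangle,\qquad\|e_f\|=\sum_{i\in f}|e_i| .$$

Let $a'=a/(10R^2)$. The tuple is a *$t$-tie* if $|c_f|\le t$ and $|\nabla_ic_f|\ge a'/2$ for all $i\in f$. Given all its points but one, this confines the last point to a shell or a slab, and has probability at most $Ct$.

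The tuple is *admissible* if $|x_z-x_u|\ge a$, $|x_v-x_w|\ge a$ and $\langle x_z-x_u,x_v-x_w\rangle\le0$. All its gradients then have norm at least $2a$. The HIT on an admissible tuple reveals $s_f$. For $r=2$ this is because $zv$ is the longest side.

### Counting ties

Fix $\delta\in(0,1)$, let $m^{\delta-r}\le t\le1$, and write $\Lambda=m^rt$.

**Lemma 1.** *Take at most $2m$ items. For each tuple let $\omega_f$ be a function of its points, bounded by $C$ and vanishing unless $f$ is a $t$-tie. Fix two roles. Let $D_i$ be the sum of $\omega_f$ over tuples with $i$ in the first role, and $A_{ij}$ the sum over those that also have $j$ in the second. Put $\bar A_{ij}=\mathbb E[A_{ij}\mid x_i,x_j]$. Then $|\bar A_{ij}|\le C\Lambda/m$, and w.o.p.*

$$\max_i\big|D_i-\mathbb E[D_i\mid x_i]\big|\le m^{-\delta/3}\Lambda,\qquad\|A-\bar A\|\le m^{-\delta/3}\Lambda .$$

*In particular, each item lies in at most $C\Lambda$ ties.*

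*Proof.* The bound on $\bar A$ is immediate. Write $Y\prec b$ if $Y\le m^\epsilon b$ w.o.p. for every $\epsilon>0$. First split the items into $r+1$ parts, one for each role, and use only tuples that respect the split.

The number of ties with prescribed items in $j$ roles is $\prec1+m^{r+1-j}t$. This is clear for $j=r+1$. For smaller $j$, condition on all parts except one free part. The count becomes a sum of independent terms with total mean at most $Cm^{r+1-j}t$. Each term is $\prec1+m^{r-j}t$ by downward induction, so truncation and Bernstein's inequality give the claim. In particular, two given items share $\prec L:=1+\Lambda/m$ ties.

Now condition on all parts except that of a third role. Then $A=\sum_yA^y$, where $y$ runs over that part and the terms are independent. Truncate them so that their absolute row and column sums are at most $m^\epsilon L$. W.o.p. this changes no term and changes the conditional mean negligibly. The terms have norm at most $m^\epsilon L$, and both variance matrices have absolute row sums at most $Cm^\epsilon L\Lambda$. By matrix Bernstein, $A$ is within $\prec\sqrt{L\Lambda}$ of its conditional mean.

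For $r=2$ this mean is $\bar A$. For $r=3$ each entry of it is a sum over the fourth part of independent terms of size $O(mt)$. By Hoeffding's inequality the entry is within $\prec\Lambda m^{-3/2}$ of $\bar A_{ij}$.

Likewise $D_i$ is within $\prec\sqrt{L\Lambda}$ of its conditional mean. That mean changes by $O(\Lambda/m)$ when one point other than $x_i$ changes, so McDiarmid's inequality applies. All errors are thus $\prec\Lambda m^{-\delta/2}$.

Finally, the unrestricted sums are $(r+1)^{r+1}$ times the average of the restricted sums over a uniformly random split. All variables are polynomially bounded, so the bounds hold in every moment and survive averaging. Markov's inequality finishes the proof. □

**Lemma 2.** *Put item $i$ in an end role and fill the other roles from prescribed sets of $m$ items. Let $y$ be a fixed function of $x_i$ with $|y|\le3/4$ and $|y-x_i|\ge1/8$. W.o.p. the following hold.*

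*(a) There are $4d$ classes of at least $c\Lambda$ admissible $t$-ties each, with middle points within $a/10$ of $(x_i+y)/2$ and the other end within $a$ of $y$. For every $\xi\in\mathbb R^d$ and $b\in\mathbb R$, all ties in one of the classes satisfy*

$$s_f\big(\langle\nabla_ic_f,\xi\rangle+b\big)\le-c|\xi| .$$

*(b) If $|x_i|<1/2$, every spherical cap of a given constant radius contains the direction of $s_f\nabla_ic_f$ for at least $c\Lambda$ admissible $t$-ties.*

*Proof.* By convexity the balls in (a) lie in $K$, and all tuples drawn from them are admissible. Given the middle points, the positions of the other end with $c_f=0$ form a sphere passing within $a/5$ of $y$. Hence each of $0<c_f\le t$ and $-t\le c_f<0$ has conditional probability at least $ct$.

Take the $2d$ balls of radius $a/(100\sqrt d)$ centred at distance $a/20$ from $(x_i+y)/2$ along the coordinate axes. A class specifies $s_f$ and which ball contains the middle point paired with $i$. Lemma 1 gives the class sizes.

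As a function of that middle point, $\langle\nabla_ic_f,\xi\rangle+b$ is affine with gradient $\pm2\xi$. On one of the balls it therefore has constant sign and modulus at least $c|\xi|$. Choosing the opposite sign for $s_f$ proves (a).

For (b), take $y=x_i-\theta/4$ with $\theta$ in a fine net of unit vectors, and restrict the middle point to a small ball about the midpoint. □

### Rigidity

The next lemma says that every nontrivial displacement pushes many ties towards the wrong answer. Write $(b)_-=\max\{-b,0\}$.

**Lemma 3.** *Let $t\le m^{-\delta}$, and let $Z$ be either $W$ or a set of $m$ other items. Let $\mathcal E$ consist of the admissible $t$-ties with $z\in Z$, $|x_z|<1/2$ and all other items in $W$. Use displacements $e'$ in role $z$ and $e=(e_i)_{i\in W}$ in the other roles. W.o.p.,*

$$Q:=\sum_{f\in\mathcal E}\big(s_f\ell_f(e',e)\big)_-^2\ge c\Lambda|e|^2$$

*for all $e'$ and all $e$ with $\operatorname{dist}(e,\mathcal T(x_W))\ge|e|/2$.*

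*Proof.* We work on the event that $x_W$ has empirical covariance at least $cI$ and that Lemmas 1 and 2 hold for the weights used below. These include their restrictions to products of dyadic cubes of side at least $1/\log m$. The rest is deterministic.

Set $e'_z=0$ when $|x_z|\ge1/2$. Let $N(s)$ be the sum of all $|e_i|^2$ and $|e_i'|^2$ over items with $|x_i|\le s$.

*Step 1: the centre controls the rest.* Let $|x_i|>1/8$. Lemma 2(a) with $y=0$ gives $c\Lambda$ ties in $\mathcal E$ for which

$$c|e_i|\le(s_f\ell_f)_-+C\sum_{j\in f\setminus i}|e_j|,\qquad |x_j|\le0.6|x_i|\quad(j\in f\setminus i).$$

Here $e'$ replaces $e$ in role $z$. We square and sum, using that each item lies in at most $C\Lambda$ ties. This gives $N(s)\le C(Q/\Lambda+N(1/8)+N(0.6s))$. A bounded number of iterations yields

$$N(R)\le C\big(Q/\Lambda+N(1/8)\big).\tag{4}$$

If the lemma is false, there is a sequence of instances with $m\to\infty$, fixed $d$, $N(R)=m$ and $Q=o(\Lambda m)$. We derive a contradiction.

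*Step 2: removing the signs.* Let $\varphi\ge0$ be a smooth function that is positive exactly on the interior of the set of admissible configurations in $B(0,1/2)^{r+1}$. On $\mathcal E$ use the weights

$$\omega_f=\varphi(x_f)\,\mathbf 1\{|c_f|\le t\}\Big/\prod_{i\in f}p(x_i),$$

possibly multiplied by $s_f$ and by coordinates of gradients.

In the conditional means of Lemma 1, the density cancels in every integrated variable. At least one point is integrated, and $c_f$ is a submersion in that point on the support of $\varphi$. Apart from the factors $1/p$ at the fixed points, these means are therefore integrals over $s\in[-t,t]$ of a fixed smooth function of $s$ and the fixed points. After division by $t$ they are uniformly bounded and Lipschitz. When the factor $s_f$ is present they are, after this division, $O(t)$.

The sum $\sum\omega_fs_f\ell_f\|e_f\|$ splits into terms that involve one or two roles. By Lemma 1 it is $o(\Lambda m)$. Since $\ell_f^2\le C|\ell_f|\,\|e_f\|$ and $|\ell_f|=s_f\ell_f+2(s_f\ell_f)_-$, Cauchy–Schwarz gives

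$$\sum_f\omega_f\ell_f^2\le o(\Lambda m)+C\sqrt{Q\Lambda m}=o(\Lambda m).\tag{5}$$

*Step 3: passing to a limit.* Fix an end role. For each item $i$, sum $\omega_f\ell_f\nabla_ic_f$ over tuples with $i$ in that role. By (5) the resulting vector, indexed by $i$, has norm $o(\Lambda\sqrt m)$. By Lemma 1, up to an error of that order, its entries are

$$\frac{\Lambda}{p(x_i)}\Big[D(x_i)e_i+\frac1m\sum_{\text{other roles }\alpha}\ \sum_j H_\alpha(x_i,x_j)\frac{e_j}{p(x_j)}\Big].$$

The matrix functions $D$ and $H_\alpha$ are uniformly bounded and Lipschitz. The construction in Lemma 2 shows that $D\succeq cI$ on $B(0,1/4)$.

Solving for $e_i$, we find that on this ball $e$ and $e'$ agree with uniformly bounded, uniformly Lipschitz vector fields, up to total squared error $o(m)$. Along a subsequence these fields converge uniformly to fields $F$ and $F'$.

Every neighbourhood of a configuration with $c_f=0$ and $\varphi>0$ carries weight of order $\Lambda m$. So (5) forces the limit of $\ell_f$ to vanish at such configurations in $B(0,1/4)$. Taking the two middle positions equal, we get

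$$\langle z-u,F'(z)-F(u)\rangle=\langle v-u,F(v)-F(u)\rangle\tag{6}$$

for all points $z,u,v\in B(0,1/4)$ with $|z-u|=|v-u|>a$ and an obtuse angle at $u$.

*Step 4: the limit is trivial.* Equation (6) is linear and translation invariant, and the trivial fields form a closed space. By mollifying we may thus assume that $F$ and $F'$ are smooth.

Let $|u|<1/5$ and $s\in(a,2a)$. The sphere of radius $s$ about $u$ is connected, so both sides of (6) equal one constant $\vartheta(u,s)$ on it. Varying $u$ gives $F'=F$ on $B(0,1/6)$.

The right side of (6) is symmetric in $u$ and $v$, so $\vartheta(u,s)=\vartheta(v,s)$ when $|u-v|=s$. Two nearby points have a common point at distance $s$. Hence $\vartheta$ does not depend on $u\in B(0,1/6)$, and

$$\langle v-u,F(v)-F(u)\rangle=\vartheta(|v-u|).$$

Applying $(\partial_{v_k}+\partial_{u_k})\partial_{v_i}\partial_{u_j}$ gives $\partial_k\partial_jF_i(u)=-\partial_k\partial_iF_j(v)$. The second derivatives are therefore constant. They are symmetric in $(k,j)$ and antisymmetric in $(j,i)$, so they vanish. Thus $F(x)=Sx+b$. As $\langle\xi,S\xi\rangle$ depends only on $|\xi|$, the matrix $S+S^\top$ is scalar.

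*Step 5.* Extend $F$ affinely and subtract it from $e$ and $e'$. Since $\ell_f(F)=O(t)$, inequality (4) shows that the difference has total squared norm $o(m)$. The hypothesis on $e$ then gives $|e|^2=o(m)$, and the covariance bound gives $F=0$. Hence $N(R)=o(m)$, a contradiction. □

### Proof of Proposition 1

*Step 1: the error tends to zero.* Take a sequence of pairs of regular configurations $x,y$ with the same outlier answers and $m\to\infty$. Along a subsequence, the sets $\{(x_i,y_i)\}$ converge in Hausdorff distance to a set $\Gamma$ that projects onto two convex bodies $K$ and $K'$. For any three points of $\Gamma$, a side that is strictly shortest in one projection is weakly shortest in the other.

Suppose the fibre over some $x$ contains two points $y\ne y'$. Then every $(x'',y'')\in\Gamma$ with $x''\ne x$ has $|y''-y|\ge|y-y'|$. So the fibre is open and closed in $K'$ and meets no other fibre. This is impossible, since $K'$ is connected and $K$ is not a point. By symmetry $\Gamma$ is the graph of a homeomorphism $\Phi$, and the dimensions agree.

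Let $z,v$ lie on a small sphere about an interior point $u$, at an obtuse angle. Moving $z$ slightly towards $u$ and taking a limit gives $|\Phi z-\Phi u|\le|\Phi v-\Phi u|$. By symmetry equality holds, so $|\Phi(\cdot)-\Phi u|$ is constant on the sphere.

If instead $|z-u|<|v-u|$, move $v$ on its sphere to the point opposite $z$. This gives $|\Phi z-\Phi u|\le|\Phi v-\Phi u|$. By Arias-Castro's theorem $\Phi$ is a similarity. The maximal error is therefore $o(1)$, uniformly over regular configurations.

*Step 2: mean squared error.* Align $y$ with $x$ by least squares and write it as $x+e$. We still have $\max|e_i|=o(1)$. Also $e\perp\mathcal T(x+e)$, and this space is $o(1)$-close to $\mathcal T(x)$. So Lemma 3 applies with $Z=W$ and $e'=e$.

An admissible tie has the same sign in both configurations, which gives

$$(s_f\ell_f(e))_-\le t+C\|e_f\|^2.\tag{7}$$

Thus $c\Lambda|e|^2\le C\Lambda mt^2+o(\Lambda)|e|^2$, and $|e|\le C\sqrt m\,t$.

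*Step 3: maximal error.* Let $b_i=|e_i|$, and let $A_{ij}$ count the ties containing both $i$ and $j\neq i$. Lemma 2(a) and (7) give $b\le Ct\mathbf 1+Yb$ entrywise, where $Y=CA/\Lambda$.

By Lemma 1, $Y$ has bounded row sums, and $Y=\bar Y+\Delta$ with $|\bar Y_{ij}|\le C/m$ and $\|\Delta\|\le Cm^{-\delta/3}$. Iterating $J=\lceil2/\delta\rceil$ times gives $b\le Ct\mathbf 1+Y^Jb$. Now

$$Y^J=\Delta^J+\sum_{j<J}Y^j\bar Y\Delta^{J-1-j}.$$

Applied to $b$, each term has maximum norm at most $C|b|/\sqrt m\le Ct$. □

### Proof of Proposition 2

Apply Proposition 1 with $t=\zeta$. W.o.p. the empirical covariance of $\hat x_W$ is at least $cI$.

To describe $g$, translate $\hat x_W$ so that its centroid is zero. Then $e_W\perp\mathcal T(\hat x_W)$ means that $\sum_We_i=0$ and that $\sum_We_i\hat x_i^\top$ is symmetric and traceless. For small $e_W$, the similarity $g$ in $x_W=g(\hat x_W+e_W)$ is therefore determined by the centroid of $x_W$ and the polar decomposition of $m^{-1}\sum_Wx_i\hat x_i^\top$. It depends smoothly on both.

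This proves uniqueness. It also shows that w.o.p. $g$ exists with $|e_i^*|\le C_0\zeta$ on $W$. By regularity its scale lies in $[1/(2R),2R]$.

Call a HIT of $z\notin W$ *spread* if $|x_v-x_w|\ge a'$. The bound on the scale shows that all admissible sampled HITs are kept, and that all kept sampled HITs are spread.

The point $g^{-1}x_z$ is a valid choice in Step 3. Apply Lemma 2(a) with $t=\eta\log^2n$. Each class has at least $c\log^2n/q$ members, so w.o.p. it contains a sampled HIT. Moving $x_z$ by $\xi$ changes $c_f$ by $\langle\nabla_zc_f,\xi\rangle+|\xi|^2$. Hence every valid choice in Step 3 has error at most $C\eta\log^2n$. So w.o.p.

$$e^*\text{ satisfies (1), and }|e_z^*|\le\rho/2\text{ for all }z\notin W.\tag{8}$$

For $e$ satisfying (1),

$$k(\hat x+e)=k(\hat x)+\langle\nabla k(\hat x),e\rangle+k(e),\qquad|k(e)|\le4\rho^2.$$

Thus $e^*$ can violate (2) only if some issued comparison has $|k(X)|\le C\rho^2$. By (3) this has probability at most $CM\rho^2\le C/\log n$.

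Conversely, for every $e\in P$ and every $g$, the configuration $g(\hat x+e)$ produces the same $T$. By equivariance, the Jacobian of $(g,e)\mapsto g(\hat x+e)$ is a function of $g$ times a function of $e_W$. The latter is the determinant of the projection of $\mathcal T(\hat x_W+e_W)$ onto $\mathcal T(\hat x_W)$ in corresponding bases. These spaces have bounded dimension, so the determinant is $1+O(\zeta)$. The stated density follows. □

### Proof of Proposition 3

We call $k(X)$ the *true slack* of an inequality, and the left side of (2) its *linear slack*. We will use the following observation.

> (∗) If an inequality of a spread HIT has true slack at most $t\le c$, then its items, suitably ordered, form a $t$-tie.

For $r=3$ this is clear. For $r=2$, the two shortest sides are nearly equal and some side has length at least $a'$. All sides then have length at least $a'/3$.

Given $e_W$, the set $P$ is a product of convex fibres $P_z(e_W)$, $z\notin W$, with volumes $V_z(e_W)$. The marginal density is proportional to $\prod_zV_z$ on a convex set. Each $V_z$ is log-concave by the Brunn–Minkowski inequality, so it suffices to find enough curvature in some of the factors.

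Condition on $X$, assume the conclusions of Lemmas 1–3, and put $\Lambda=m^r\eta=1/q$.

*Step 1: simplices.* Let $z\notin W$ with $|x_z|<1/2$. Let $\mathcal E_z$ be the set of admissible $\eta$-ties with $z$ in the first role and landmarks in the others. For $f\in\mathcal E_z$ write

$$\frac{s_f\ell_f(\xi,e_W)}{|\nabla_zc_f|}=\langle\nu_f,\xi\rangle+b_f(e_W),\qquad|\nu_f|=1.\tag{9}$$

Call a set $S$ of $d+1$ such ties *balanced* if they use distinct subsets of $W$ and their vectors $\nu_f$ lie within a small constant angle $\theta$ of the vertices of a regular simplex. There are then weights $\lambda_f\ge c$ with $\sum\lambda_f=1$ and $\sum\lambda_f\nu_f=0$. Put $L_S=\sum_{f\in S}\lambda_fb_f$.

Say that $S$ *encloses* $z$ if its HITs are sampled and no other sampled spread HIT of $z$ has an inequality with true slack below $C_2\eta$. By (∗) and Lemma 1, only $C\Lambda$ HITs have to be avoided. So this event has probability at least $c\Lambda^{-(d+1)}$. For each $z$ it holds for at most a bounded number of sets $S$, all describing the same HITs.

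Suppose $S$ encloses $z$ and (8) holds. For every $e_W$ satisfying (1), the $d+1$ linear inequalities of $S$ cut out a simplex, possibly empty, within $C\eta$ of $e_z^*$. This $C$ does not depend on $C_2$. For large $C_2$, all other constraints on $e_z$ therefore hold throughout the simplex. (For $r=2$, the second inequality of an admissible HIT has true slack at least $a^2$.)

Hence $V_z$ is a constant times $(\hat L_z)_+^d$, where $\hat L_z$ is affine and at most $C\eta$. Up to the rotation in $g$, its linear coefficients are within $O(\rho)$ of those of $L_S$. Where $V_z>0$,

$$\nabla^2(-\log V_z)=d\,\frac{\nabla\hat L_z\nabla\hat L_z^\top}{\hat L_z^2}\succeq c\eta^{-2}\,\nabla\hat L_z\nabla\hat L_z^\top.\tag{10}$$

*Step 2: the forms $L_S$ detect displacements.* Fix $e_W$ and let $\mathcal L_z=\Lambda^{-(d+1)}\sum_SL_S(e_W)^2$, summed over balanced sets. We claim that

$$\min_\xi\sum_{f\in\mathcal E_z}\ell_f(\xi,e_W)^2\le C\Lambda\mathcal L_z.\tag{11}$$

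Call (9) the residual of $f$. For every $\xi$, the $\lambda$-weighted sum of the residuals over a balanced set $S$ is $L_S$.

Partition the unit sphere into boundedly many cells of diameter at most $\theta/4$, each containing a cap. By Lemma 2(b), each cell contains $\nu_f$ for at least $c\Lambda$ ties. Take $d+1$ cells at the vertices of a regular simplex.

By Markov's inequality we can choose a balanced set $S$, with one tie in each of these cells, such that two bounds hold. First, $L_S^2\le C\mathcal L_z$. Second, the average of $L_{S'}^2$ is at most $C\mathcal L_z$, where $S'$ runs over the balanced sets obtained by replacing one tie within its cell.

Choose $\xi$ so that $d$ of the residuals in $S$ vanish. Then in each of the $d+1$ cells at least half of the ties have squared residual at most $C\mathcal L_z$. Call such a cell *settled*.

Now take any $d+1$ cells within $\theta$ of the vertices of a regular simplex, and suppose $d$ of them are settled. Each tie $f$ in the last cell forms a balanced set with at least $c\Lambda^d$ choices of ties that have small residuals. Its squared residual is thus at most

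$$C\mathcal L_z+C\Lambda^{-d}\sum_{S\ni f}L_S^2 .$$

The sum over the last cell is at most $C\Lambda\mathcal L_z$, and that cell is settled too. Rotate the simplex in steps of $\theta/4$, replacing one cell at a time. Every cell is reached in boundedly many steps, which proves (11).

*Step 3: summing over items.* Form $\lfloor n/m\rfloor-1$ disjoint blocks of $m$ non-landmarks. The space $\mathcal T(g\hat x_W)$ depends only on $x_W$ and is $o(1)$-close to $\mathcal T(x_W)$. On its orthogonal complement, (11) and Lemma 3 applied to each block give

$$\sum_z\mathcal L_z\ge c\,\frac nm\,|e_W|^2.$$

Given $X$, the quadratic forms $\sum_S\mathbf 1\{S\text{ encloses }z\}L_S^2$ are independent over $z$. They have bounded norm and mean at least $c\mathcal L_z$. By matrix Chernoff, their sum is at least $c(n/m)|e_W|^2$ on this complement w.o.p.

Replacing $L_S$ by the linear part of $\hat L_z$ costs a constant factor and an additive $Cn\rho^2|e_W|^2=o(|e_W|^2)$. Summing (10) gives curvature at least $c\,n/(m\eta^2)$, as required. □

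### Proof of Theorem 1

The expected number of HITs is $O(m^{r+1}+nm^rq)=O(M)$. The bound on $|gx_i'-x_i|$ follows from Proposition 2 and (1). It remains to bound the total variation. We use

$$\sqrt n\,\eta^\beta\le\log^{-7}n,\qquad n\eta\le\log^{-7}n.$$

*Step 1: smoothing.* Extend $\log p$ to a Hölder function on $\mathbb R^d$ and average it over balls of radius $\eta$. Exponentiate, restrict to $K$ and normalise. The resulting density $\tilde p$ satisfies $\tilde p/p=1+O(\eta^\beta)$. By the Hellinger bound for products, the laws of the two samples differ by $O(\sqrt n\,\eta^\beta)=o(1)$.

We may therefore assume that $\log p$ is Lipschitz on $K$ with constant $\kappa=C\eta^{\beta-1}$.

*Step 2: conditioning.* Call an inequality of $z\notin W$ *live* if $|k(\hat x)|\le C_3\rho$. For large $C_3$ and nonempty $P$, every other inequality of $z$ has linear slack above $\eta$ throughout (1).

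Under (8), a live inequality belongs to a spread HIT and has true slack $O(\rho)$. Given $x_W$, such an inequality links a fixed landmark to $z$ with probability at most $Cm^{r-1}q\rho$, by (∗), independently over $z$. So w.o.p.

$$\text{each landmark occurs in live inequalities of at most }C(n/m)\log^3n\text{ items.}\tag{12}$$

Call $(T,g)$ *good* if the following all hold: (12), the conclusion of Proposition 3, the scale of $g$ is in $[1/(2R),2R]$, and $B(g\hat x_i,2R\rho)\subseteq K$ for all $i$. The last condition fails with probability $O(n\rho)+o(1)=o(1)$.

Fix a good $(T,g)$, and put $\psi_i(e_i)=\log p(g(\hat x_i+e_i))$. These functions are $C\kappa$-Lipschitz. Let $\nu$ be uniform on $P$, and let $\mu\propto e^{\sum\psi_i}\nu$.

By Proposition 2 it suffices to show that $\mathrm{TV}(\mu,\nu)$ has mean $o(1)$ on the event that $(T,g)$ is good and $e^*\in P$. On this event, the mean of a $\mu$-expectation of a nonnegative function is at most twice the mean of that function at $e^*$.

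Given $e_W$, both $\mu$ and $\nu$ are products over the fibres. Corresponding factors have density ratio $1+O(\kappa\rho)$. The conditional laws thus differ by at most $C\sqrt n\,\kappa\rho=o(1)$.

The marginals of $e_W$ have density ratio

$$h\propto\exp\Big(\sum_{i\in W}\psi_i+\sum_{z\notin W}G_z\Big),\qquad G_z(e_W)=\log\Big(\frac1{V_z}\int_{P_z(e_W)}e^{\psi_z}\Big).$$

We must show that $\mathbb E_\nu|h-1|$ has mean $o(1)$.

*Step 3: the gradient of $h$.* Define the *depth* $\tau_z(e_W)$ as the largest $\tau\le\eta$ such that some $e_z$ with $|e_z|\le\rho$ has all its linear slacks at least $\tau$. It is a $C$-Lipschitz function of $e_W$.

A change of size $\epsilon\ll\tau_z$ in $e_W$ changes each linear slack by at most $C\epsilon$. Shrinking either fibre by the factor $1-C\epsilon/\tau_z$ about a deepest point puts it inside the other. The uniform laws on the two fibres therefore differ by $O(\epsilon/\tau_z)$. Since $\psi_z$ oscillates by $O(\kappa\rho)$, we get $|\nabla G_z|\le C\kappa\rho/\tau_z$.

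The function $G_z$ depends only on landmarks in live inequalities of $z$. By (12) and Cauchy–Schwarz,

$$|\nabla\log h|\le C\kappa\sqrt m+C\kappa\rho\Big(\frac nm\log^3n\sum_z\tau_z^{-2}\Big)^{1/2}.\tag{13}$$

*Step 4: shallow fibres are rare.* Put $\tau_0=\eta/n$, so that $\rho^2=o(\tau_0)$. We claim that for $\tau_0\le\tau\le\eta$,

$$\Pr\big[e^*\in P,\ \tau_z(e_W^*)<\tau\big]\le C(\tau/\eta)^2.\tag{14}$$

We may assume (8) and that all kept sampled HITs are spread. Suppose at most one kept inequality of $z$ has true slack below $C'\tau$, with $C'$ large. Its linear slack at $e^*$ is nonnegative, and by (∗) its gradient in $e_z$ has norm at least $c$. Moving $e_z^*$ by $O(\tau)$ along this gradient makes all linear slacks at least $\tau$. So the event in (14) requires *two* inequalities with true slack $O(\tau)$.

If the two come from different HITs, the second HIT contains a landmark that the first does not. Integrating over this landmark and using (∗) and (3) gives joint probability $O(\tau^2)$.

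If they come from one outlier HIT, the triangle is nearly equilateral with sides of length at least $c$. One vertex then lies in two transversal shells, which again has probability $O(\tau^2)$.

The union bound gives $C(qm^r)^2\tau^2+Cqm^r\tau^2\le C(\tau/\eta)^2$, which proves (14). Integrating (14) shows that $\sum_z\tau_z^{-2}\mathbf 1\{\tau_z\ge\tau_0\}$ has mean at most $Cn\eta^{-2}\log n$.

*Step 5: isoperimetry.* Let $\chi$ be $\min_z\tau_z/\tau_0-1$, clipped to $[0,1]$. Apply the isoperimetric inequality to $h\chi$, using Proposition 3. This gives

$$\mathbb E_\nu|h-1|\le C\sigma\,\mathbb E_\mu\big[\chi|\nabla\log h|+|\nabla\chi|\big]+2\,\mathbb E_\mu[1-\chi].$$

By (14), the event $\chi<1$ has probability $O(1/n)$. Also $|\nabla\chi|\le Cn/\eta$, and $\nabla\chi$ vanishes almost everywhere off this event. Using (13), Jensen's inequality and $\sigma=C\eta\sqrt{m/n}$, the mean of the right side is at most

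$$C\sqrt n\,\eta^\beta\log^5n+C\sqrt{m/n}+C/n=o(1).$$

Hence $(T,g,e)$ and $(T,g,e^*)$ have laws within $o(1)$ of each other. So do $gX'$ and $X$. □

### Proof of Theorem 2

Let $p_0$ be uniform on the unit ball $B$.

*Case $\beta\le1/2$.* Put $\alpha=\log n/\sqrt n$ and $\tau=(C\alpha)^{1/\beta}$. Take the grid of cubes of side $\tau$. Let $b(x)=\prod_{j\le d}\sin(2\pi x^{(j)}/\tau)$ on the cubes contained in $B$, and $b=0$ elsewhere. For large $C$, the density $p_1=p_0(1+\alpha b)$ lies in $\mathcal P_\beta$. Every cube has the same probability under $p_0$ and $p_1$.

Reveal the cube of every item. Then reveal the exact positions of all items in HITs whose answers the cubes do not determine. This information determines all answers.

An undetermined HIT has a comparison with $|k(X)|\le C\tau$. By (3), a list of expected length $M'$ reveals at most $CM'\tau$ positions in expectation. Given the cubes, each contributes at most $C\alpha^2$ to the Kullback–Leibler divergence. The total is

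$$CM'\tau\alpha^2\le C(\log n)^{2-6/\beta}\to0,$$

and Pinsker's inequality proves the second claim.

For the first claim, consider the supremum of $\sum_ib(Sx_i)$ over similarities $S$ with $SX\subseteq B$ and $\operatorname{diam}SX\ge1$. This is a function of $[X]$. Under $p_1$, the identity gives a value at least $c\sqrt n\log n$ with probability $1-o(1)$.

Under $p_0$, with probability $1-o(1)$, all eligible $S$ have scale in $[1/2,2]$ and bounded shift. For each such $S$ we have $n|\mathbb E\,b(Sx_1)|\le Cn\tau\le C\log^2n$, because only cubes meeting the boundary of $SB$ contribute. Hoeffding's inequality on a $\tau/n$-net of similarities then bounds the supremum by $C\sqrt{n\log n}$. The statistic thus separates the two densities.

*Case $\beta>1/2$.* Let $p_1$ be uniform on the ellipsoid $E$ obtained by stretching one axis of $B$ by $1+\epsilon$, where $\epsilon=\log^2n/n$. Put $\tau=\log^{4.5}n/n$.

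Move each sample point of $E\setminus B$ radially to a uniformly random radius in $[1-\tau,1]$. The resulting density has $\chi^2$-divergence $O(\epsilon^2/\tau)=o(1/n)$ from $p_0$. So the moved sample is within $o(1)$ of $p_0^{\otimes n}$.

An answer changes only if one of its items moves and one of its comparisons has $|k(X)|\le C\tau$. By (3), the probability that any answer changes is at most $CM'\epsilon\tau\le C\log^{-1/2}n$. This proves the second claim.

For the first claim, take the volume of the smallest ball enclosing $X$ and divide it by that of the smallest enclosing ellipsoid. This ratio is a function of $[X]$. Ellipsoids have finite VC dimension. By the ε-net theorem (Haussler and Welzl 1987), with probability $1-o(1)$ every enclosing ellipsoid misses only $O(\log n/n)$ of the volume of the support. Under $p_0$ the ratio is therefore $1+O(\log n/n)$.

Every ball has symmetric difference at least $c\epsilon$ with $E$. Indeed, to first order the radial function of a ball near $B$ is affine in the direction $\theta$, whereas that of $E$ is $1+\epsilon\theta_1^2$, which is not affine on the sphere for $d\ge2$. Under $p_1$, every enclosing ball thus has volume at least $\operatorname{vol}E+c\epsilon-O(\log n/n)$. The ratio is then at least $1+c\epsilon$. □

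### Proof of Theorem 3

We recover all answers in Step 1 of RDS w.o.p., and then run the simulator. Fix a small $\delta>0$.

*Locating one item.* Suppose all answers on a set of $m'$ landmarks are known. By Proposition 1 these landmarks are located to within $Ct_0$, where $t_0=(m')^{\delta-r}$.

For another item $z$, maintain the set of points in $B(0,2R)$ that satisfy its answers so far up to an error $Ct_0$. This set contains the true aligned position. Suppose its diameter is at most $t$, with $t$ dyadic and $t\ge C't_0$, and use any of its points as the estimate of $z$.

Issue HITs uniformly at random from the tuples with end $z$ that, at the estimated positions, have $|c_f|\le Ct$ and all gradients at least $a/(2R)$. While $t$ exceeds a small constant, use all tuples instead. By Lemma 1 there are at most $C(m')^rt$ candidates.

The candidates include the $4d$ classes of Lemma 2(a) at threshold $c't$, and each class is a constant fraction of them. For small $c'$ and large $C'$, one answer from each class reduces the diameter to $t/2$. Each halving thus costs $O(1)$ expected HITs, and $O(\log n)$ HITs locate $z$ to within $O(t_0)$.

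*Growing the landmark set.* Choose nested sets $W_1\subset\dots\subset W_J=W$ with sizes $m_1=\lceil n^{1/(r+1)}\rceil$ and $m_{j+1}\le m_jm^\delta$, where $J=O(1/\delta)$. All HITs on $W_1$ cost $O(n)$.

Given the answers on $W_j$, locate the items of $W_{j+1}$ as above. Issue those HITs on $W_{j+1}$ that have a comparison whose estimated value is $O(m_j^{\delta-r})$ in modulus, and infer all other answers. By (3), the expected number issued is at most

$$Cm_{j+1}^{r+1}m_j^{\delta-r}\le Cm^{1+(r+1)\delta}.$$

Since $m\le n^{1-c}$, this is $O(n)$ for small $\delta$.

*The remaining items.* For small $\delta$ we have $m^{\delta-r}\le\zeta$. We can therefore locate all items to within $O(\zeta)$ using $O(n\log n)$ expected HITs. By (3), only $O(M\zeta)=o(n)$ sampled HITs remain in doubt in expectation, and we issue these.

All events used above hold w.o.p. Stopping after $n^5$ HITs makes their failure negligible for the expected cost. □
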